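\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\mse{\mathrm{mse}}
\def\He{\mathrm{He}}

\begin{document}

\title{Exact Density Evolution and the Optimal Compression Ratio for Sensing Covariance Matrices with Independent Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far a random vector $x\in\R^p$ can be compressed, as $y=Ax\in\R^d$, if its covariance $\Sigma$ must be recovered from $A\Sigma A^T$ with arbitrarily small mean square error. We assume that the diagonal of $\Sigma$ is known and that the entries above it are independent. Their laws are known discrete--continuous mixtures of finite variance, which may depend on a known partition of the variables into finitely many classes. With one class and a fraction $\epsilon$ of continuous entries, the optimal ratio $d/p$ is $\sqrt\epsilon$. With several classes it is given by a rank formula. The formula is explicit when the classes are ordered by density, and its value can exceed the parameter count. Below the optimal ratio every sensing matrix and every decoder fail. Above it, a bounded-degree matrix with entries in $\{0,\pm1\}$ and a message-passing decoder succeed in $O(p^2)$ operations, stably under noise. The proof rests on a density evolution that is asymptotically exact for a family of lifted matrices, despite the short cycles of the Kronecker factor graph. As an application, random linear Gaussian causal graphs with sufficiently weak edges are approximately recovered at any ratio above $\sqrt\epsilon$ from $O(p)$ samples.
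\end{abstract}

\section{Introduction}

Suppose that a random vector $x\in\R^p$ with covariance $\Sigma$ is visible only through
\begin{equation}
y=Ax,\qquad A\in\R^{d\times p},\quad d<p.
\end{equation}
Sethuraman, Zhang and Fekri \cite{SZF} proposed to design $A$ as one designs a low-density parity-check code. They take a sparse ternary matrix, follow a message-passing decoder for $\Sigma$ by \emph{density evolution} (DE), and minimize $d/p$ subject to convergence. They treat a regular setting, in which all entries of $\Sigma$ are alike, and a preferential setting with a denser high-priority block. The recovered covariance is then used to learn a causal graph.

Their recursion is an approximation, and their constraints are necessary conditions for its convergence. This leaves three questions. Is there an exact DE for covariance sensing? What is the smallest possible $d/p$? Can sparse matrices and message passing reach it?

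The obstacle is that the operator acting on $\Sigma$ is $A\otimes A$. If all row and column degrees of $A$ are at least two, every variable node of the factor graph lies on a four-cycle, so the tree argument of coding theory does not apply. Nor can one substitute a design known to be optimal for vectors, because the operator must remain a Kronecker square. We answer the three questions for covariance matrices with independent entries.

\subsection{Related Work}

\textbf{Compressed Covariance Recovery.} Dasarathy et al.\ \cite{DSBN} recover exactly a matrix with $\Delta$ nonzero entries per row and column from $d=O(\sqrt{\Delta p}\log p)$ measurements. This bound exceeds $p$ when a constant fraction of the entries is nonzero, which is the regime of DE. For vectors, Wu and Verd\'u \cite{WV12} showed that the optimal ratio is the weight of the continuous part of the prior. Donoho, Javanmard and Montanari \cite{DJM}, following \cite{KMSSZ}, attained it by spatial coupling and message passing; see also \cite{Tak}. We prove the counterpart of these vector results for $A\Sigma A^T$.

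\textbf{Message Passing.} Our decoder combines orthogonal approximate message passing \cite{MP,RSF} with iterative multiuser detection \cite{WP}. Our matrices are lifts of a base matrix, as in protograph codes \cite{Tho}. In place of spatial coupling we use unequal powers, an idea from multiuser decoding \cite{CMT} and sparse superposition codes \cite{BK,RGV} that has also been studied in compressed sensing \cite{ZD}. The analysis follows the tree-expansion method of \cite{BLM,DLS,WZF,GJKP}. Those works treat matrices with independent entries, with invariance under independent sign changes of the coordinates, or with nearly flat entries. A sparse Kronecker square has none of these properties, and Appendix~\ref{app:graphs} supplies the estimates that replace them.

\textbf{Graph Structure Recovery.} Undirected graphical models are recovered from $y=Ax$ in \cite{ZAF}, under an irrepresentability condition, and from rank-one sketches in \cite{VLGG}. The recovery of directed graphs in \cite{SZF} is supported by simulations. To orient edges we sort marginal variances, as in \cite{RSW}.

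\subsection{Contributions}

The first three results concern the independent-entry model of Section~\ref{sec:problem}.
\begin{enumerate}
\item We give a DE that becomes exact, for any fixed number of iterations, as the coherence of the lift tends to zero. No rate is required, so sparse lifts are covered (Theorem~\ref{thm:de}).
\item We find the optimal ratio $d/p$ for recovery in mean square, for any finite number of classes. Bounded-degree ternary matrices with message passing attain every larger ratio (Theorems~\ref{thm:reg} and~\ref{thm:main}).
\item We evaluate this ratio when the classes are ordered by density (Theorem~\ref{thm:stair}).
\item We approximately recover random causal graphs with weak edges, including the edge directions, from $O(p)$ compressed samples (Theorem~\ref{thm:dag}).
\end{enumerate}
Our matrices use the alphabet of \cite{SZF}, but they are structured and are not drawn from a degree distribution. Our decoder also differs from theirs.

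\textbf{Organization.} Section~\ref{sec:problem} sets up the model. Sections~\ref{sec:reg} and~\ref{sec:pref} treat regular and preferential sensing, and Section~\ref{sec:graph} treats causal graphs. The proofs are in the appendices.

\section{Problem Description}\label{sec:problem}

We write $[p]=\{1,\dots,p\}$, $A_i$ for the $i$-th column of $A$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $Z$ denotes an independent standard normal variable.

The variables are divided into $m$ classes. Class $a$ has $\alpha_ap$ members, where the $\alpha_a$ are fixed positive rationals and $p$ runs over the values that make these sizes integers. The covariance is a known diagonal matrix plus a known positive multiple of $X$, where $X$ is symmetric with zero diagonal. The entries $X_{ij}$, $i<j$, are independent. If $i$ and $j$ lie in classes $a$ and $b$, then $X_{ij}$ has law
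\begin{equation}\label{eq:prior}
\nu_{ab}=\nu_{ba}=(1-\epsilon_{ab})\,\nu^{\rm d}_{ab}+\epsilon_{ab}\,\nu^{\rm c}_{ab},\qquad 0\le\epsilon_{ab}<1.
\end{equation}
Here $\nu^{\rm d}_{ab}$ is discrete, $\nu^{\rm c}_{ab}$ has a density, and $\nu_{ab}$ has finite positive variance. Sparse matrices correspond to $\nu^{\rm d}_{ab}$ being the point mass at zero. The classes and the laws are known, and the laws do not depend on $p$. The support of $X$ is unknown.

\subsection{Covariance Recovery}

Knowing the covariance of $y$ is the same as knowing $Y=AXA^T$. A random sensing matrix is always independent of $X$. We measure error by $\mse(\hat X)=p^{-2}\E\|\hat X-X\|_F^2$. Let $G$ be an independent symmetric matrix with zero diagonal and independent standard normal entries above it.

A ratio $\delta\in(0,1)$ is \emph{infeasible} if there is $c>0$ such that, for all large $p$, every $A$ with at most $\delta p$ rows and every estimator based on $(A,Y)$ have $\mse\ge c$.

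A ratio $\delta\in(0,1)$ is \emph{attained by sparse message passing} if there is $C$ with the following property. For every $\sigma\ge0$, every $\eta>0$ and all large $p$, there are a random matrix $A\in\{0,\pm1\}^{d\times p}$ with $d\le\delta p$ and a message-passing decoder such that:
\begin{enumerate}
\item the rows and columns of $A$ have $O(1)$ nonzero entries;
\item the decoder uses $O(p^2)$ arithmetic operations and evaluations of scalar functions, and is $O(1)$-Lipschitz in the Frobenius norm;
\item given $A(X+\sigma G)A^T$, it returns $\hat X$ with $\mse(\hat X)\le C\sigma^2+\eta$.
\end{enumerate}
The implied constants may depend on $\sigma$ and $\eta$, but not on $p$. The constant $C$ depends only on the model and on $\delta$.

\section{Design of the Sensing Matrix for Regular Recovery}\label{sec:reg}

Fix a \emph{base matrix} $B\in\R^{d_0\times p_0}$ with nonzero columns, any $p_0-1$ of which span $\R^{d_0}$. Take deterministic orthogonal $n\times n$ matrices $\bar O_1,\dots,\bar O_{p_0}$, with \emph{coherence}
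\[
\mu=\max_{s\ne s'}\ \max_{i,j}\ |(\bar O_s^T\bar O_{s'})_{ij}|.
\]
Multiply all their columns by independent uniform signs to get $O_1,\dots,O_{p_0}$. The \emph{lift} of $B$ is
\begin{equation}\label{eq:lift}
A=[\,B_1\otimes O_1,\ \dots,\ B_{p_0}\otimes O_{p_0}\,].
\end{equation}
It has $p=np_0$ columns, $n$ of each \emph{type} $s\in[p_0]$. Each type lies within one class. A \emph{cell} is a pair $c=(s,s')$ of types. It indexes a block $X_c$ of $X$, with law $\nu_c$ and continuous weight $\epsilon_c$. With $h_c=B_sB_{s'}^T$,
\[
Y=\sum_{c=(s,s')}h_c\otimes O_sX_cO_{s'}^T .
\]
The cells thus act as users of a multiple-access channel with signatures $h_c$.

\subsection{Density Evolution}

For positive numbers $v=(v_c)$, define the least interference on cell $c$ by
\begin{equation}\label{eq:I}
\cI_c(v)=\min\Big\{\sum_{c'\ne c}v_{c'}\langle w,h_{c'}\rangle^2:\ w\in\R^{d_0\times d_0},\ \langle w,h_c\rangle=1\Big\}.
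\end{equation}
The $h_{c'}$ with $c'\ne c$ span $\R^{d_0\times d_0}$, so the minimum is positive and the minimizer is unique.

Let $S_c\sim\nu_c$. Call a function $\phi$ \emph{extrinsic at level $\tau$} for cell $c$ if
\[
\E\,\phi(S_c+\sqrt\tau Z)=\E S_c,\qquad \E\,Z\phi(S_c+\sqrt\tau Z)=0 .
\]
The DE recursion starts from $v^{(0)}_c=\mathrm{Var}(S_c)$ and is
\begin{equation}\label{eq:de}
\tau^{(t)}_c=\cI_c(v^{(t)}),\qquad
v^{(t+1)}_c=\E\Big[S_c-\phi^{(t)}_c\Big(S_c+\sqrt{\tau^{(t)}_c}\,Z\Big)\Big]^2 .
\end{equation}
Here $\phi^{(t)}_c$ is any Lipschitz function that is extrinsic at level $\tau_c^{(t)}$, chosen to be the same for a cell and its transpose. Let $w^{(t)}_c$ be the minimizer in \eqref{eq:I} at $v^{(t)}$.

For a matrix $M$ with $n\times n$ blocks $M_{kl}$, put $w*M=\sum_{k,l}w_{kl}M_{kl}$. The decoder starts from $\hat X^{(0)}=\E X$ and alternates the check and variable updates
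\begin{align}
R^{(t)}_c&=\hat X^{(t)}_c+O_s^T\big[w^{(t)}_c*(Y-A\hat X^{(t)}A^T)\big]O_{s'},\label{eq:check}\\
\hat X^{(t+1)}_c&=\phi^{(t)}_c(R^{(t)}_c)\quad\text{entrywise}.\label{eq:var}
\end{align}
The main diagonals of $R^{(t)}$ and $\hat X^{(t+1)}$ are reset to zero. Both matrices are symmetric.

\begin{theorem}\label{thm:de}
Fix $B$, the laws $\nu_c$, the functions $\phi_c^{(\cdot)}$ and an iteration $t$. Let $(i,j)$ be uniform among the positions of cell $c$ with $i\ne j$. Along any sequence of lifts with $\mu\to0$, the law of $(X_{ij},R^{(t)}_{ij})$ converges in $2$-Wasserstein distance to that of $\big(S_c,\ S_c+(\tau^{(t)}_c)^{1/2}Z\big)$.
\end{theorem}

\subsection{The Optimal Ratio}

\begin{theorem}\label{thm:reg}
In the model of Section~\ref{sec:problem} with one class and continuous weight $\epsilon$, every ratio below $\sqrt\epsilon$ is infeasible. Every ratio above $\sqrt\epsilon$ is attained by sparse message passing.
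\end{theorem}

This is the case $m=1$ of Theorem~\ref{thm:main} below. The idea of the design is as follows. A cell at noise level $\tau$ occupies, in effect, $\mathrm{mmse}(\tau)/\tau$ dimensions of the signature space, where $\mathrm{mmse}$ is the scalar minimum mean square error. This quantity is near $\epsilon$ for small $\tau$ and near $0$ for large $\tau$. It can be much larger than $\epsilon$ only in a bounded window of noise levels. We scale the columns of $B$ so that the cells cross this window one transposed pair at a time.

\section{Sensing Matrix for Preferential Recovery}\label{sec:pref}

We now allow several classes. All blocks of $X$ must still be recovered, and the design has to favor the denser ones.

\subsection{The Optimal Ratio}

A \emph{pattern} is a nonempty symmetric set $F\subseteq[m]^2$. Let $F_p\subseteq[p]^2$ be the set of index pairs whose classes form a pair in $F$. For $J\subseteq[p]^2$, let $\rho_A(J)$ be the rank of $\{A_i\otimes A_j:(i,j)\in J\}$. Define
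\[
\epsilon(F)=\sum_{(a,b)\in F}\alpha_a\alpha_b\epsilon_{ab},\qquad
r_F(\delta)=\lim_{p\to\infty}\ p^{-2}\max_{A\in\R^{\lfloor\delta p\rfloor\times p}}\rho_A(F_p),
\]
\begin{equation}\label{eq:dstar}
\delta^*=\inf\{\delta\in(0,1]:\ r_F(\delta)\ge\epsilon(F)\text{ for every pattern }F\}.
\end{equation}
Appendix~\ref{app:rank} shows that the limit exists and that $\delta^*<1$. For $m=1$ we have $r_F(\delta)=\delta^2$, so $\delta^*=\sqrt\epsilon$.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:problem}, every ratio below $\delta^*$ is infeasible. Every ratio above $\delta^*$ is attained by sparse message passing.
\end{theorem}

In this model, therefore, neither the sparsity of $A$ nor the efficiency of the decoder costs anything in the ratio.

\subsection{Classes Ordered by Density}

Represent the classes by consecutive intervals of $[0,1]$ of lengths $\alpha_1,\dots,\alpha_m$. A pattern $F$ then becomes a region $\bar F\subseteq[0,1]^2$. Call $F$ a \emph{staircase} if it is closed under decreasing either index.

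\begin{theorem}\label{thm:stair}
If $\epsilon_{ab}$ is nonincreasing in each index, then $\delta^*$ is the least $\delta\ge0$ such that
\[
\mathrm{area}\big(\bar F\cap[0,\delta]^2\big)\ \ge\ \epsilon(F)\qquad\text{for every staircase pattern }F .
\]
\end{theorem}

For example, take the two classes $H,L$ of \cite{SZF}, with $\alpha_H=\alpha$ and $\epsilon_{HH}\ge\epsilon_{HL}\ge\epsilon_{LL}$. Put $q=\alpha^2\epsilon_{HH}+2\alpha(1-\alpha)\epsilon_{HL}$ and $\bar\epsilon=q+(1-\alpha)^2\epsilon_{LL}$. The three staircases give
\[
\delta^*=\begin{cases}\sqrt{\bar\epsilon},&q\le\alpha^2,\\[2pt]
\max\Big\{\sqrt{\bar\epsilon},\ \dfrac{q+\alpha^2}{2\alpha}\Big\},&q>\alpha^2.\end{cases}
\]
If $\alpha=0.1$, $\epsilon_{HH}=\epsilon_{HL}=0.5$ and $\epsilon_{LL}=0.01$, counting parameters suggests $\sqrt{\bar\epsilon}\approx0.321$. The optimal ratio is $0.525$.

\section{Graph Structure Recovery}\label{sec:graph}

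Take one class, with a law $\nu$ as in \eqref{eq:prior} that has mean zero and support in $[-1,1]$. Let $\pi$ be an unknown deterministic ordering of $[p]$, and let $\beta>0$ be known. Consider the structural equation model
\begin{equation}\label{eq:sem}
x=W^Tx+z,\qquad z\sim\mathcal N(0,I),\qquad W_{ij}=\frac{\beta}{\sqrt p}\,X_{ij}\,\mathbf 1\{\pi(i)<\pi(j)\}.
\end{equation}
The graph of $W$ is an Erd\H{o}s--R\'enyi directed acyclic graph. The covariance of $x$ need not be sparse, its entries are dependent, and its diagonal is unknown.

\begin{theorem}\label{thm:dag}
Let $\sqrt\epsilon<\delta<1$ and $\eta>0$. There are $\beta_0,C>0$ and random bounded-degree matrices $A\in\{0,\pm1\}^{d\times p}$, $d\le\delta p$, with the following property. For each fixed $\beta\le\beta_0$, all large $p$ and every $\pi$, a polynomial-time estimator based on $N\ge Cp/\beta^2$ independent samples of $y=Ax$ from \eqref{eq:sem} satisfies
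\[
\E\|\hat W-W\|_F^2\le\eta\,\E\|W\|_F^2 .
\]
\end{theorem}

If the weights take finitely many values, then $\epsilon=0$ and any positive ratio suffices. We do not claim a matching lower bound for the model \eqref{eq:sem}.

\section{Conclusion}

For independent entries with known laws, the smallest compression ratio in covariance sensing is \eqref{eq:dstar}, and sparse ternary matrices with message passing come arbitrarily close to it. As in \cite{DJM}, recovery is in mean square and is not shown to be exact. The degrees and the noise constant in our construction are very large, and we have not tried to reduce them. Recursion \eqref{eq:de} is finite-dimensional and could be used to search for practical base matrices. Causal graphs with strong edges are not covered.

\begin{thebibliography}{99}\small
\bibitem{BK} J. Barbier and F. Krzakala. Approximate message-passing decoder and capacity achieving sparse superposition codes. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
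\bibitem{Bar} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134, 1998.
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.}, 25, 2015.
\bibitem{CMT} G. Caire, R. M\"uller and T. Tanaka. Iterative multiuser joint decoding: optimal power allocation and low-complexity implementation. \emph{IEEE Trans. Inf. Theory}, 50, 2004.
\bibitem{DSBN} G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem{DLS} R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.}, 51, 2023.
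\bibitem{Edm} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky and L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.
\bibitem{KNN} G. Kalai, E. Nevo and I. Novik. Bipartite rigidity. \emph{Trans. Amer. Math. Soc.}, 368, 2016.
\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a. Statistical-physics-based reconstruction in compressed sensing. \emph{Phys. Rev. X}, 2, 2012.
\bibitem{MP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.
\bibitem{MS} J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 262, 2012.
\bibitem{NW} C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.}, 36, 1961.
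\bibitem{RSF} S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 65, 2019.
\bibitem{RSW} A. Reisach, C. Seiler and S. Weichwald. Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. \emph{NeurIPS}, 2021.
\bibitem{RGV} C. Rush, A. Greig and R. Venkataramanan. Capacity-achieving sparse superposition codes via approximate message passing decoding. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem{SZF} M. G. Sethuraman, H. Zhang and F. Fekri. A density evolution framework for preferential recovery of covariance and causal graphs from compressed measurements. arXiv:2203.09636, 2022.
\bibitem{Stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control}, 2, 1959.
\bibitem{Tak} K. Takeuchi. Orthogonal approximate message-passing for spatially coupled linear models. arXiv:2210.06019, 2022.
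\bibitem{Tho} J. Thorpe. Low-density parity-check (LDPC) codes constructed from protographs. \emph{IPN Progress Report} 42-154, 2003.
\bibitem{VLGG} T. Vayer, E. Lasalle, R. Gribonval and P. Gon\c{c}alves. Compressive recovery of sparse precision matrices. arXiv:2311.04673, 2023.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WZF} T. Wang, X. Zhong and Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 34, 2024.
\bibitem{WP} X. Wang and H. V. Poor. Iterative (turbo) soft interference cancellation and decoding for coded CDMA. \emph{IEEE Trans. Commun.}, 47, 1999.
\bibitem{WV12} Y. Wu and S. Verd\'u. Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inf. Theory}, 58, 2012.
\bibitem{YYY} F. Yang, H.-T. Yau and J. Yin. Delocalization and quantum diffusion of random band matrices in high dimensions I: Self-energy renormalization. arXiv:2104.12048, 2021.
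\bibitem{ZAF} H. Zhang, A. Abdi and F. Fekri. Structure learning in graphical models from indirect observations. arXiv:2205.03454, 2022.
\bibitem{ZD} X. Zhao and W. Dai. Power allocation in compressed sensing of non-uniformly sparse signals. arXiv:1402.4612, 2014.
\end{thebibliography}

\appendix

\section{Graph Sums for the Kronecker Product}\label{app:graphs}

In Appendices \ref{app:graphs} and \ref{app:de}, limits are taken as $\mu\to0$. Since $\mu\ge n^{-1/2}$, this forces $p\to\infty$. Let $P$ be the $p\times p$ matrix with blocks $O_s^TO_{s'}$. For every type $s$,
\begin{equation}\label{eq:P}
P_{ii}=1,\qquad |P_{ij}|\le\mu\ \ (i\ne j),\qquad \sum_{k\text{ of type }s}P_{ik}P_{kj}=P_{ij}.
\end{equation}

We view symmetric matrices with zero diagonal as vectors indexed by pairs $u=\{i,j\}$, $i\neq j$. The cell of such a pair is defined up to transposition. Put $L_{cc'}=\langle w^{(t)}_c,h_{c'}\rangle$ for $c'\ne c$, and $L_{cc}=0$. Write $c(i,j)$ for the cell of $(i,j)$. Then \eqref{eq:check} says that $R^{(t)}-X=\Psi(X-\hat X^{(t)})$, where $\Psi=\Psi^{(t)}$ has entries
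\begin{equation}\label{eq:Psi}
\Psi_{\{i,j\},\{k,l\}}=L_{c(i,j),c(k,l)}P_{ik}P_{jl}+L_{c(i,j),c(l,k)}P_{il}P_{jk}.
\end{equation}
We have $\|\Psi\|=O(1)$, since the blocks of $P$ are orthogonal. All entries of $\Psi$ are $O(\mu)$, since $L_{cc}=0$. If $\Psi,\Psi'$ come from any two iterations and $\omega$ depends only on the cell, then uniformly for $u$ in cell $c$,
\begin{equation}\label{eq:row}
\sum_{u'}\Psi_{uu'}\Psi'_{uu'}\,\omega(u')=\sum_{c'}L_{cc'}L'_{cc'}\,\omega(c')+O(\mu^2).
\end{equation}
To see this, expand the left side as a sum over $k\ne l$. Adding the terms with $k=l$ costs $O(\sum_kP_{ik}^2P_{jk}^2)=O(\mu^2)$. By \eqref{eq:P}, the terms $P_{ik}^2P_{jl}^2$ then give the main term, and the cross terms give $O(P_{ij}^2)$.

Graphs may have loops and multiple edges. A \emph{quotient} identifies vertices and keeps all edges. A graph is \emph{even} if all its degrees are even; all its cuts are then even. It is \emph{thick} if two distinct vertices are joined by three edge-disjoint paths. A quotient that keeps such a pair distinct is again thick. We use two known results.
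\begin{itemize}
\item (Mingo--Speicher \cite{MS}.) Let the edges of a connected bridgeless graph carry $n\times n$ matrices $M_e$. Sum the product of the corresponding entries over all labelings of the vertices by $[n]$. The result has absolute value at most $n\prod_e\|M_e\|$.
\item (Tutte and Nash-Williams; see \cite{NW}.) A graph has two edge-disjoint spanning trees if, for all $k$, every partition of its vertices into $k$ parts is crossed by at least $2(k-1)$ edges.
\end{itemize}
Pairs of spanning trees are also used to bound graph sums in \cite{YYY}.

\begin{lemma}\label{lem:four}
Let $\cH$ be connected, loopless and even, with all degrees at least four. Let its edges carry $n\times n$ matrices of norm at most one, with entries bounded by $\mu$. Then the sum over all labelings has absolute value at most $\mu n$.
\end{lemma}

\begin{proof}
Choose an inclusion-minimal nonempty vertex set $U$ that is left by at most two edges. The whole vertex set is a candidate. We have $|U|\ge2$, and at least four edges leave each nonempty proper subset of $U$. A partition of $U$ into $k\ge2$ parts is therefore crossed by at least $(4k-2)/2=2k-1$ edges inside $U$. So the graph induced on $U$ contains two edge-disjoint spanning trees and one further edge.

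Fix the label of any one vertex of $U$, and sum the absolute product of the edges inside $U$ over the other labels. Bound the further edge by $\mu$ and all other non-tree edges by one. Apply Cauchy--Schwarz to the two trees. The sum of squares along a tree is at most one, as we see by summing out its leaves. The total is thus at most $\mu$.

If $U$ is the whole vertex set, we are done. Otherwise exactly two edges leave $U$, at vertices $z,z'\in U$. Summing over the other labels in $U$ gives a matrix indexed by the labels of $z$ and $z'$, which is diagonal if $z=z'$. Its absolute row and column sums are at most $\mu$, and hence so is its norm. Replace $U$ and its two outgoing edges by a single edge, which carries a matrix of norm at most $\mu$. The new graph is connected and even, so the Mingo--Speicher bound applies.
\end{proof}

For a graph $\cH$ whose vertices have types, let $\mathcal S(\cH)$ be the sum of $\prod_{zz'\in E(\cH)}P_{i(z)i(z')}$ over injective, type-respecting labelings $i$ by $[p]$.

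\begin{lemma}\label{lem:one}
If $\cH$ is connected and even, then $\mathcal S(\cH)=O(p)$. If it is also thick, then $\mathcal S(\cH)=O(\mu p)$.
\end{lemma}

\begin{proof}
By M\"obius inversion, an injective sum is a fixed linear combination of unrestricted sums over quotients. The quotients are connected and even, which gives the first claim.

For the second, induct on the number of vertices. Loops have value one and can be deleted. Suppose that some vertex $z$ has degree two. Sum its label freely using \eqref{eq:P}, and subtract the coincidences. This gives
\[
\mathcal S(\cH)=\mathcal S(\cH')-\sum_{z'}\mathcal S(\cH_{z'}).
\]
Here $\cH'$ replaces $z$ and its two edges by one edge, and $\cH_{z'}$ identifies $z$ with another vertex $z'$ of its type. These graphs are smaller, connected and even. They are thick because $z$ cannot be an endpoint of three edge-disjoint paths. So the induction hypothesis applies.

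Otherwise all degrees are at least four. Replacing $P$ by $P-I$ does not change the injective sum. After M\"obius inversion, quotients with a loop contribute zero, and Lemma~\ref{lem:four} bounds the rest.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\cG$ be a connected, loopless, thick graph whose edges are directed and carry matrices of the form \eqref{eq:Psi}. Give each vertex a fixed weight that depends on the cell of its label. Then the sum over injective labelings of $\cG$ by pairs has expectation $O(\mu p^2+p)=o(p^2)$.
\end{lemma}

\begin{proof}
Order each pair in both ways, fix the types of all indices, and expand each edge into the two terms of \eqref{eq:Psi}. Up to a constant, each resulting term is a product of entries of $P$ along a double cover of $\cG$. Group the labelings by which indices coincide. This gives a fixed linear combination of sums $\mathcal S(\cH)$, where $\cH$ is a quotient of a double cover and so has at most two components.

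Averaging over the column signs removes every $\cH$ that is not even. If $\cH$ is even and connected, then $\mathcal S(\cH)=O(p)$. If it has two components $\cH_1,\cH_2$, the cover consists of two copies of $\cG$, and each component is a quotient of one copy. Take two vertices of $\cG$ joined by three edge-disjoint paths. Their labels are different pairs, so they stay distinct in at least one component. That component is thick. Finally,
\[
\mathcal S(\cH)=\mathcal S(\cH_1)\,\mathcal S(\cH_2)+O(p),
\]
because overlapping labelings of the two components give connected even graphs. Now apply Lemma~\ref{lem:one}.
\end{proof}

A \emph{doubled tree} is a rooted tree with each edge replaced by two parallel edges directed away from the root.

\begin{lemma}\label{lem:peel}
Let $\cG$ be a connected, loopless, rooted directed graph in which every non-root vertex has positive in-degree. Suppose that each non-root vertex of in-degree one has at least two out-edges, no two of them parallel. Then $\cG$ is thick (ignoring directions) or is a doubled tree.
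\end{lemma}

\begin{proof}
Suppose that $\cG$ is not thick and has more than one vertex. Each of its blocks is an edge or a cycle. Choose an end block and a vertex $z$ in it such that the other vertices of the block are non-root and lie in no other block. Those vertices have degree at most two. By hypothesis they have in-degree two and no out-edges, so no two of them are adjacent. The block is therefore a double edge from $z$ to one vertex $z'$. Since $z$ has parallel out-edges, it is the root or has in-degree at least two. Deleting $z'$ thus preserves the hypotheses, and induction finishes the proof.
\end{proof}

\section{Derivation of the Density Evolution}\label{app:de}

For a random vector indexed by pairs, put $\|f\|_*^2=p^{-2}\sum_u\E f_u^2$.

A \emph{decorated tree} is a finite rooted tree with edges directed away from the root. Each edge carries one of the matrices $\Psi^{(t)}$. Each vertex $z$ carries a fixed bounded function $g_z$, which may depend on the cell of the label of $z$. The value of the tree at $u$ is
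\[
T_u=\sum_{\ell}\ \prod_{z\to z'}\Psi_{\ell(z)\ell(z')}\ \prod_z g_z(X_{\ell(z)}),
\]
summed over injective labelings $\ell$ by pairs that give the root the label $u$. A vertex is \emph{centered} if $\E g_z(S_c)=0$ for all $c$. A tree is \emph{proper} if each non-root vertex with at most one child is centered. It is \emph{fully proper} if this also holds at the root.

Fix an iteration, with matrices $\Psi$ and $L$. Let $T$ be a finite sum of fully proper trees. Attach to each of them a new root with function $1$, by an edge carrying $\Psi$, and call the resulting sum $\zeta$. Note that $\zeta_u$ is independent of $X_u$. Let $\zeta^{[k]}$ be the sum, over ordered $k$-tuples of the trees in $\zeta$, of the tree formed by merging their roots. Thus $\zeta^{[0]}=1$ and $\zeta^{[1]}=\zeta$. Let $\He_k(\cdot\,;\tau)$ be the monic Hermite polynomials for $\mathcal N(0,\tau)$.

\begin{lemma}\label{lem:wick}
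Let $u$ be uniform in cell $c$. Then $\E T_u^2$ has a limit $v'_c$. With $\tau'_c=\sum_{c'}L_{cc'}^2v'_{c'}$, the following hold.
\begin{enumerate}
\item[(i)] The moments of $\zeta_u$ converge to those of $\mathcal N(0,\tau'_c)$.
\item[(ii)] $\E\big(\He_k(\zeta_u;\tau'_c)-\zeta^{[k]}_u\big)^2\to0$ for every $k$.
\item[(iii)] $\|\Psi T-\zeta\|_*\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the expectation of a product of proper trees at $u$ according to which labels coincide. Each case gives a connected, loopless, injectively labeled graph. The expectation over $X$ gives vertex weights that depend only on cells. The in-degree of a non-root vertex is the number of tree vertices merged into it. If this number is one and the vertex has at most one child, its weight is zero. In all remaining cases Lemma~\ref{lem:peel} applies. A cell has order $p^2$ pairs, so by Lemma~\ref{lem:two} only doubled trees contribute to the limit.

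Evaluate a doubled tree by summing out its leaves with \eqref{eq:row}. Each label excluded by injectivity costs $O(\mu^2)$, and $\sum_{u'}|\Psi_{uu'}\Psi'_{uu'}|=O(1)$. The value therefore converges, and its limit is the root weight times a product over the branches at the root. In particular $v'_c$ exists. The doubled trees for $\zeta^2$ are those for $T^2$ with one more double edge, so $\E\zeta_u^2\to\tau'_c$.

Now consider $\E\prod_j\zeta_u^{[k_j]}$, which has $K=\sum_jk_j$ branches at the root. A doubled tree amounts to a perfect matching of these branches, with no pair inside one factor, together with a rooted isomorphism for each matched pair. The limit is therefore $(\tau'_c)^{K/2}$ times the number of such matchings. By Wick's formula this equals $\E\prod_j\He_{k_j}(\sqrt{\tau'_c}Z;\tau'_c)$. Taking all $k_j=1$ gives (i), and expanding the square gives (ii).

The difference $(\Psi T)_u-\zeta_u$ collects the labelings in which some vertex of a tree in $T$ has label $u$. If that vertex is the old root, the contribution is $\Psi_{uu}T_u$, whose norm is $O(\mu)$. Otherwise it is merged with the new root, which then has an in-edge. Square this contribution and expand as above. Lemma~\ref{lem:peel} applies to every graph of nonzero weight. None of these graphs is a doubled tree, because the root has an in-edge. So all of them are thick, and Lemma~\ref{lem:two} gives (iii).
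\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:de}]
Let $e^{(t)}=X-\hat X^{(t)}$. We prove two statements by induction on $t$.
\begin{enumerate}
\item[(a)] The mean square of $e^{(t)}$ on cell $c$ tends to $v_c^{(t)}$.
\item[(b)] For each $\gamma>0$ there is a finite sum $T$ of fully proper trees with $\limsup\|e^{(t)}-T\|_*\le\gamma$.
\end{enumerate}
For $t=0$, approximate $S_c-\E S_c$ by a bounded centered function and use a one-vertex tree.

Assume (a) and (b) at time $t$, and take $\gamma$ small. The implied constants below do not depend on $\gamma$ or $T$. By Lemma~\ref{lem:wick}(iii) and $\|\Psi\|=O(1)$,
\[
\limsup\|R^{(t)}-X-\zeta\|_*=O(\gamma).
\]
Also $v'_c=v^{(t)}_c+O(\gamma)$, so $\tau'_c=\tau_c^{(t)}+O(\gamma)>0$. By (i) and independence, $(X_u,\zeta_u)$ converges in $2$-Wasserstein distance to $(S_c,\sqrt{\tau'_c}Z)$. Letting $\gamma\to0$ proves the theorem at time $t$. Since $\phi_c^{(t)}$ is Lipschitz, it also proves (a) at time $t+1$.

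For (b), put $f(x,z)=x-\phi_c^{(t)}(x+z)$. Then $\limsup\|e^{(t+1)}-f(X,\zeta)\|_*=O(\gamma)$. Expand $f$ in the polynomials $\He_k(z;\tau'_c)$, with coefficients that are functions of $x$. The first two coefficients have mean $O(\gamma)$, because $\phi_c^{(t)}$ is Lipschitz and extrinsic at level $\tau_c^{(t)}$. Truncating and recentering gives
\[
\tilde f(x,z)=\sum_{k\le k_0}g_k(x)\,\He_k(z;\tau'_c),
\]
where all $g_k$ are bounded, $g_0$ and $g_1$ are centered, and $\|f-\tilde f\|=O(\gamma)$ in $L^2(\nu_c\otimes\mathcal N(0,\tau'_c))$.

The function $z\mapsto\E(f-\tilde f)^2(S_c,z)$ is continuous and has polynomial growth. So (i) and independence give $\limsup\|(f-\tilde f)(X,\zeta)\|_*=O(\gamma)$. By (ii), $\tilde f(X,\zeta)$ is within $o(1)$ of $\sum_kg_k(X)\zeta^{[k]}$, which is a finite sum of fully proper trees. This proves (b) at time $t+1$.
\end{proof}

\section{The Rank Function}\label{app:rank}

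We call a matrix \emph{generic} if it maximizes each of the finitely many ranks under discussion. This holds outside the zero set of a nonzero polynomial. We also use the fact that a submodular function has a unique largest minimizer. That set contains every minimizer and is invariant under every symmetry of the function.

Let $\rho(p)$ be the maximum in the definition of $r_F(\delta)$. A block-diagonal matrix with $k=\lfloor p'/p\rfloor$ copies of a maximizer, padded with zeros, shows that $\rho(p')\ge k^2\rho(p)$. Hence $\rho(p)/p^2$ converges to its supremum.

Put $\alpha(F)=\sum_{(a,b)\in F}\alpha_a\alpha_b$, so that $\alpha(F)>\epsilon(F)$. If $A$ has full row rank, the kernel of $A\otimes A$ has dimension $p^2-d^2$. Thus $r_F(\delta)\ge\alpha(F)-(1-\delta^2)$, and so $\delta^*<1$.

\begin{lemma}\label{lem:rank}
(i) If $\delta>\delta^*$, then $r_F(\delta)>\epsilon(F)$ for every pattern $F$.

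(ii) If $A$ has at most $\delta p$ rows, the map $M\mapsto AMA^T$ has rank at most $(r_F(\delta)/2+o(1))p^2$ on symmetric matrices supported in $F_p$, uniformly in $A$.
\end{lemma}

\begin{proof}
(i) Take $\delta^*<\delta_0<\delta$ and a rational $\gamma>0$ with $\gamma+(1-\gamma)\delta_0<\delta$. Form a block-diagonal matrix in which a fraction $\gamma$ of the blocks are identities and the others are copies of a generic $A$ of ratio $\delta_0$. The map $A\otimes A$ factors through both $A\otimes I$ and $I\otimes A$, so each pair of blocks contributes at least $\rho_A(F_p)$. A pair of identities contributes $\alpha(F)p^2$. Thus
\[
r_F(\delta)\ge(1-\gamma^2)r_F(\delta_0)+\gamma^2\alpha(F)>\epsilon(F).
\]

(ii) Let $\rho_+(p)$ and $\rho_-(p)$ be the maximal ranks on symmetric and on skew-symmetric matrices supported in $F_p$. A generic $A$ attains both, so $\rho_++\rho_-=\rho$. In a skew-symmetric block matrix, the blocks above the diagonal are unconstrained. The block-diagonal construction therefore gives $\rho_-(p')\ge\binom k2\rho(p)$. Hence $\liminf\rho_-(p)/p^2\ge r_F(\delta)/2$, and the bound on $\rho_+$ follows.
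\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Order the variables by class. Suppose that $J\subseteq[p]^2$ is closed under decreasing either index, and that the first $d$ columns of each of $A,A'\in\R^{d\times p}$ form a basis. Then $\{A_i\otimes A'_j:(i,j)\in J\}$ has rank $|J\cap[d]^2|$. So $r_F(\delta)=\mathrm{area}(\bar F\cap[0,\delta]^2)$ for staircases, and the stated conditions are necessary.

Conversely, let $\delta\in(0,1]$ satisfy them, and put $d=\lceil\delta p\rceil$. Let $\rho'(J)$ be the rank of $\{A_i\otimes A'_j:(i,j)\in J\}$ for a generic pair $(A,A')$. Give each $(i,j)\in[p]^2$ the weight $\epsilon_{ab}$ of its classes, and let $f(J)$ be $\rho'(J)$ minus the weight of $J$. This function is submodular. It is invariant under transposition, and under class-preserving permutations of the rows and of the columns separately. Its largest minimizer $J^*$ is therefore empty or equal to $F_p$ for a pattern $F$.

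We now use a shifting argument, in the spirit of \cite{KNN}. Fix $i<i'$. Move each $(i',j)\in J^*$ to $(i,j)$ if that position is vacant. The weight does not decrease. The rank does not increase: replace $A_{i'}$ by $A_i+\lambda A_{i'}$ and let $\lambda\to0$. If both positions in column $j$ are occupied, their span does not depend on $\lambda\ne0$. If only $(i',j)$ is occupied, its vector tends to $A_i\otimes A'_j$. Rank cannot increase in a limit.

The shifted set is thus a minimizer of the same size as $J^*$, so it equals $J^*$. Hence $J^*$ is empty or comes from a staircase, and $f(J^*)\ge0$ by hypothesis. It follows that $\rho'(F_p)\ge\epsilon(F)p^2$ for every pattern $F$. A block-diagonal matrix with $k$ jointly generic $d\times p$ blocks then has rank at least $k(k-1)\epsilon(F)p^2$ on $F_{kp}$. Letting $k\to\infty$ gives $r_F(d/p)\ge\epsilon(F)$. Letting $p\to\infty$ gives $\delta^*\le\delta$.
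\end{proof}

\section{Infeasibility Below the Optimal Ratio}

We prove the first half of Theorem~\ref{thm:main}. Let $\delta<\delta^*$, and choose $F$ with $r_F(\delta)<\epsilon(F)$. By truncating the densities, write
\[
\nu_{ab}=\epsilon'_{ab}\nu'_{ab}+(1-\epsilon'_{ab})\nu''_{ab},\qquad \epsilon'(F)>r_F(\delta),
\]
where each $\nu'_{ab}$ is supported in $[-M,M]$ and has density at most $M$, for some $M\ge1$.

Tell the estimator which entries in $F_p$ were drawn from the laws $\nu'_{ab}$, and reveal the values of all other entries. The hidden entries above the diagonal form a vector $\chi\in\R^k$ with independent coordinates. With probability tending to one, $k=(\epsilon'(F)/2+o(1))p^2$. By Lemma~\ref{lem:rank}(ii), $Y$ then depends on $\chi$ only through its projection $\chi'$ onto a subspace of codimension $l=\lceil c_1p^2\rceil$, for a constant $c_1>0$.

Let $\chi''$ be the complementary projection. Suppose that an estimate $\hat\chi''(\chi')$ has expected squared error $D$. In orthonormal coordinates, the differential entropy $\mathsf h$ satisfies
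\[
-k\log M\le\mathsf h(\chi)\le\mathsf h(\chi')+\mathsf h(\chi''-\hat\chi'')\le\frac k2\log(2\pi eM^2)+\frac l2\log\frac{2\pi eD}{l}.
\]
We used that the covariance of $\chi'$ is at most $M^2I$. Since $k/l$ is bounded, $D\ge c_2p^2$ for a constant $c_2>0$ that does not depend on $A$. \qed

\section{Convergence Above the Optimal Ratio}\label{app:ach}

We prove the second half of Theorem~\ref{thm:main}. Let $\delta^*<\delta<1$. By Lemma~\ref{lem:rank}(i), there is $\gamma>0$ with $\epsilon_{ab}+2\gamma<1$ for all $a,b$ and $r_F(\delta)>\epsilon(F)+3\gamma$ for all $F$.

\subsection{The Base Matrix}

Take $p_0$ large, with $\alpha_ap_0$ types in class $a$, and put $d_0=\lfloor\delta p_0\rfloor$. Choose a generic $B\in\R^{d_0\times p_0}$ with entries in $\{1,\frac12,\frac14,\dots\}$. This is possible because a nonzero polynomial cannot vanish on a product of infinite sets. Any $d_0$ columns of $B$ are independent. For large $p_0$, the matrices $B_sB_s^T$ are independent, and $\rho_B(F_{p_0})\ge(\epsilon(F)+3\gamma)p_0^2$ for all $F$. We may also assume $\gamma d_0\ge4$.

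We claim that every set $J$ of cells satisfies
\begin{equation}\label{eq:hall}
\rho_B(J)\ge\sum_{c\in J}(\epsilon_c+2\gamma).
\end{equation}
The difference of the two sides is submodular. It is invariant under transposition and, by genericity, under class-preserving permutations of the types. So its largest minimizer either consists of diagonal cells or agrees with some $F_{p_0}$ off the diagonal. In the first case its rank equals its size. In the second case the difference is at least $\gamma p_0^2-2p_0>0$. This proves \eqref{eq:hall}.

Fix a cell $c_0$ and a number $\bar\theta\in(0,1)$. Put $\theta_c=\bar\theta$ for $c_0$ and its transpose, and $\theta_c=\epsilon_c+\gamma$ for all other cells. Then
\begin{equation}\label{eq:strict}
\sum_{c\in J}\theta_c<\rho_B(J)\qquad\text{for all nonempty }J.
\end{equation}
Indeed, if $|J|\le d_0/2$, then $J$ involves at most $d_0$ types and $\rho_B(J)=|J|$. Otherwise \eqref{eq:hall} bounds the sum by $\rho_B(J)-\gamma|J|+2<\rho_B(J)$.

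\subsection{Variable Nodes}

Let $S$ have finite positive variance and put $R=S+\sqrt\tau Z$. Let $\psi(R)=\E[S\mid R]$ and $\vartheta=\tau^{-1}\E(S-\psi(R))^2$, so that $0<\vartheta<1$. Since $S-\psi(R)$ is orthogonal to all functions of $R$, we have $\E[\sqrt\tau Z\,\psi(R)]=\vartheta\tau$. It follows that $\phi(r)=(\psi(r)-\vartheta r)/(1-\vartheta)$ is extrinsic at level $\tau$, with mean square error
\begin{equation}\label{eq:V}
V(\tau)=\frac{\vartheta\tau}{1-\vartheta}=\frac1{\mathcal J(S+\sqrt\tau Z)}-\tau .
\end{equation}
Here $\mathcal J$ is the Fisher information, and we used the standard identity $\vartheta=1-\tau\mathcal J(R)$. Approximate $\phi$ in $L^2$ by a Lipschitz function, and restore the two extrinsic conditions by a small affine correction. This gives Lipschitz extrinsic functions with error arbitrarily close to $V(\tau)$.

We need three properties of $V$.
\begin{itemize}
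\item It is nondecreasing. This follows from Stam's inequality $1/\mathcal J(R+R')\ge1/\mathcal J(R)+1/\mathcal J(R')$ for independent $R,R'$ \cite{Stam}.
\item It is at most $\mathrm{Var}(S)$, by the Cram\'er--Rao inequality.
\item For $S=S_c$ we have $V(\tau)/\tau\to\epsilon_c/(1-\epsilon_c)$ as $\tau\to0$. This is the theorem that $\vartheta\to\epsilon_c$ for discrete--continuous mixtures \cite[Theorem~2]{WV12}.
\end{itemize}

We will decode $X+\sigma G$, whose entries are distributed as $S_c+\sigma Z$. By \eqref{eq:V}, the corresponding function is $V_c^\sigma(\tau)=V_c(\tau+\sigma^2)+\sigma^2$. So there are $K,M\ge1$, independent of $\sigma$, such that for all positive $\tau\ge M\sigma^2$,
\begin{equation}\label{eq:window}
V^\sigma_c(\tau)\le K\tau,\qquad\text{and}\qquad
V^\sigma_c(\tau)\le\frac{\epsilon_c+\gamma}{1-\epsilon_c-\gamma}\,\tau\quad\text{if }\tau\notin[1/M,M].
\end{equation}
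Set $\bar\theta=K/(1+K)$.

\subsection{Check Nodes}

Fix $c_0$, take $\theta$ as in \eqref{eq:strict}, and put $k_c=\theta_c/(1-\theta_c)$. Regard the $h_c$ as vectors. Following Barthe's scaling argument \cite{Bar}, consider
\[
\Phi(y)=\log\det\Big(I+\sum_ce^{y_c}h_ch_c^T\Big)-\sum_c\theta_cy_c .
\]
By Cauchy--Binet, the determinant is a positive combination of the terms $\exp(\sum_{c\in J}y_c)$ over linearly independent sets $J$, including the empty set. By Edmonds' theorem \cite{Edm}, the convex hull of the indicators of these sets is $\{x\ge0:\sum_{c\in J}x_c\le\rho_B(J)\text{ for all }J\}$. By \eqref{eq:strict}, $\theta$ lies in its interior. Hence $\Phi$ tends to infinity as $\|y\|\to\infty$, and it has a minimizer $y$.

Put $v_c=e^{y_c}$ and $N_c=I+\sum_{c'\ne c}v_{c'}h_{c'}h_{c'}^T$. Stationarity and the Sherman--Morrison formula give $v_c\,h_c^TN_c^{-1}h_c=k_c$. Therefore
\[
\xi_c:=\frac{v_c}{k_c}=\min_{\langle w,h_c\rangle=1}w^TN_cw>\cI_c(v).
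\]
The map $\cI$ is monotone and homogeneous of degree one, and there are finitely many choices of $c_0$. After rescaling, there are thus $\kappa\in(0,1)$ and $\Gamma$ such that each $c_0$ has a vector $\xi$ with
\begin{equation}\label{eq:xi}
1\le\xi_c\le\Gamma,\qquad \cI_c\big((k_{c'}\xi_{c'})_{c'}\big)\le\kappa^2\xi_c\qquad\text{for all }c.
\end{equation}

\subsection{Column Gains}

Choose positive integers $t_0$ and $l$ with $\Gamma\kappa^{t_0}\le\frac12$ and $4^l>M^2\Gamma\kappa^{-t_0}$. Let $\tilde B$ be $B$ with column $s$ multiplied by $2^{-l2^s}$. The cell $c=(s,s')$ then has power $\lambda_c=4^{-l(2^s+2^{s'})}\le1$. The sum $2^s+2^{s'}$ determines $\{s,s'\}$. So any two cells that are neither equal nor transposed have powers that differ by a factor of at least $4^l$.

Run \eqref{eq:de} for $\tilde B$ and the noisy laws, with denoisers such that $v_c^{(t+1)}\le\kappa^{-1}V_c^\sigma(\tau_c^{(t)})$. In terms of the map $\cI$ of the unscaled matrix $B$,
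\[
\lambda_c\tau_c^{(t)}=\cI_c\big((\lambda_{c'}v^{(t)}_{c'})_{c'}\big).
\]
Let $\omega=\max_c\lambda_c\tau_c^{(t)}$, and suppose that $\omega\ge M\kappa^{-t_0}\sigma^2$. By the choice of $l$, the interval $[\kappa^{t_0}\omega,\Gamma\omega]$ meets the window $[\lambda_c/M,\lambda_cM]$ for at most one cell $c_0$ and its transpose. If it meets no window, choose $c_0$ arbitrarily. Take the corresponding $k$ and $\xi$. We claim that
\[
\lambda_c\tau_c^{(t+j)}\le\kappa^j\omega\,\xi_c\qquad(0\le j\le t_0).
\]
This holds for $j=0$. If it holds for some $j<t_0$, then \eqref{eq:window} and the monotonicity of $V_c^\sigma$ give
\[
\lambda_cv_c^{(t+j+1)}\le\kappa^{-1}\lambda_cV_c^\sigma(\kappa^j\omega\xi_c/\lambda_c)\le\kappa^{j-1}\omega\,k_c\xi_c .
\]
Applying $\cI$ and \eqref{eq:xi} gives the claim for $j+1$.

So $\max_c\lambda_c\tau_c^{(t)}$ is at least halved every $t_0$ iterations, as long as it is at least $M\kappa^{-t_0}\sigma^2$. Hence there is an iteration $t$ with
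\[
\max_c\tau_c^{(t)}\le C_1\sigma^2+\eta/4,\qquad C_1=M\kappa^{-t_0}/\min_c\lambda_c .
\]
The constant $C_1$ does not depend on $\sigma$ or $\eta$. The decoder outputs $R^{(t)}$. Theorem~\ref{thm:de} holds along every sequence of lifts with $\mu\to0$. So there is $\mu_0>0$ such that every lift of $\tilde B$ with $\mu\le\mu_0$, of any size, satisfies
\[
\mse(R^{(t)})\le(2C_1+2)\sigma^2+3\eta/4 .
\]

\subsection{A Sparse Ternary Lift}

Write $\tilde B_{ks}=1/q_{ks}$, where each $q_{ks}$ is a power of two. Let $Q\ge1/\mu_0$ be a power of two so large that $q_{k0}=Q/\prod_{s=1}^{p_0}q_{ks}$ and $q_{0s}=Q/\prod_{k=1}^{d_0}q_{ks}$ are integers. Form a tensor product with one factor $\R^{q_{ks}}$ for each $(k,s)\ne(0,0)$ with $0\le k\le d_0$ and $0\le s\le p_0$. Call its dimension $n_0$.

On each factor, the normalized Sylvester--Hadamard matrix is a symmetric involution. For $s\ge1$, let $\bar O_s$ apply it to all factors $(\cdot,s)$ and act as the identity on the others. For $k\ge1$, let $U_k$ do the same on the factors $(k,\cdot)$. For $s\ne s'$, the nonzero entries of $\bar O_s^T\bar O_{s'}$ are $\pm1/Q$, so $\mu\le\mu_0$. In $U_k\bar O_s$ the two matrices on the factor $(k,s)$ cancel, so its nonzero entries are $\pm q_{ks}/Q$. Hence
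\[
Q\,\tilde B_{ks}\,U_k\bar O_s\quad\text{has entries in }\{0,\pm1\}.
\]

Let $n$ be the largest multiple of $n_0$ with $np_0\le p$, and repeat $\bar O_s$ and $U_k$ block-diagonally to size $n$. The sensing matrix is the lift \eqref{eq:lift} of $\tilde B$, multiplied on the left by $Q\,\mathrm{diag}(U_1,\dots,U_{d_0})$. The $O(1)$ remaining variables get zero columns and their entries are estimated by zero, which adds $O(1/p)$ to the error.

This matrix is ternary and has at most $\delta p$ rows. After reordering it is block-diagonal, with blocks of bounded size that agree up to column signs. The decoder undoes the left factor and runs a fixed number of iterations \eqref{eq:check}--\eqref{eq:var}. Each step costs $O(p^2)$ and is $O(1)$-Lipschitz. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Recovery of the Causal Graph}

We prove Theorem~\ref{thm:dag}. Use the matrix and decoder of Appendix~\ref{app:ach}, with $\sigma=0$ and an accuracy $\eta'$ to be chosen. Implied constants may depend on this design and on $\nu$, but not on $\beta$, $p$, $N$ or $\pi$.

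The entries of $W$ are independent, centered and bounded by $\beta/\sqrt p$. So $\|W\|\le C_0\beta$ with probability tending to one, for an absolute constant $C_0$ \cite[Theorem~4.4.5]{Ver}. We will clip the estimate of $X$ to $[-1,1]$, so the complement of this event contributes $o(1)$ to the relative error. All expectations below are restricted to the event. For small $\beta$,
\begin{equation}\label{eq:neumann}
\Sigma=(I-W)^{-T}(I-W)^{-1}=I+\frac\beta{\sqrt p}X+\big(W^2+W^TW+(W^T)^2\big)+\Delta,\qquad\|\Delta\|=O(\beta^3).
\end{equation}
Let $\hat\Sigma$ be the empirical second moment of the unobserved samples of $x$. We observe $A\hat\Sigma A^T$. Given $W$, each entry of $\hat\Sigma-\Sigma$ has mean square $O(1/N)$.

\textbf{Weights.} Apply the decoder to
\[
\frac{\sqrt p}{\beta}A(\hat\Sigma-I)A^T=A(X+\Xi)A^T,
\]
and clip the result. By \eqref{eq:neumann}, $p^{-2}\E\|\Xi\|_F^2=O(\beta^2+p/(\beta^2N))$. The decoder is Lipschitz and $\|A\|=O(1)$, so
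\[
\mse(\hat X)\le2\eta'+O\big(\beta^2+p/(\beta^2N)\big)+o(1).
\]

\textbf{Directions.} Let $v$ be the variance of $\nu$. The entries of the quadratic term in \eqref{eq:neumann} have variance $O(\beta^4/p)$. Their means vanish off the diagonal, and equal $\beta^2v(\pi(j)-1)/p$ at $(j,j)$. So each entry of $\hat\Sigma$ is within $O(\beta^3)+o(1)$, in $L^2$, of the corresponding entry of the diagonal matrix $D$ with $D_{jj}=1+\beta^2v\,\pi(j)/p$.

Let $A_0$ be one of the bounded blocks of $A$. The matrices $B_sB_s^T$ are independent, so $M\mapsto A_0MA_0^T$ is injective on diagonal matrices. Apply a fixed linear left inverse to the corresponding block of $A\hat\Sigma A^T$. This estimates $D_{jj}$ within $O(\beta^3)+o(1)$. Solving for $\pi(j)$ gives real numbers $\hat\pi(j)$ with
\[
\E|\hat\pi(j)-\pi(j)|\le(O(\beta)+o(1))\,p
\]
for all $j$ except the $O(1)$ unmeasured variables, for which we set $\hat\pi(j)=0$. A pair is tied or misordered by $\hat\pi$ only if $|\pi(i)-\pi(j)|$ is at most twice the larger of its two errors. There are at most $4\sum_j|\hat\pi(j)-\pi(j)|$ such pairs.

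Set $\hat W_{ij}=\beta p^{-1/2}\hat X_{ij}\mathbf 1\{\hat\pi(i)<\hat\pi(j)\}$. A tied or misordered pair contributes at most $2\beta^2/p$ to the squared error. Therefore
\[
\E\|\hat W-W\|_F^2\le\beta^2p\,\Big[2\eta'+O\Big(\beta+\frac p{\beta^2N}\Big)+o(1)\Big],
\]
whereas the unrestricted expectation of $\|W\|_F^2$ is $\beta^2v(p-1)/2$. Choose $\eta'=\eta v/8$, then $\beta_0$ small and $C$ large. \qed

\end{document}
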